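# On Alternating Losses for Learning from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which losses keep their minimizers when labels are corrupted. Charoenphakdee et al. (2019) showed that the symmetric condition is sufficient for two binary risks, based on the balanced error rate (BER) and the area under the ROC curve (AUC). We allow any number of classes and any loss on finitely many examples, with no regularity assumption. First, we give a necessary and sufficient condition for tolerating any prescribed set of corruptions. For AUC, tolerating one nontrivial corruption already forces symmetry. Second, we show that a loss tolerates two generic corruptions if and only if it tolerates all of them, and that this happens exactly when its risk is an increasing polynomial of an *alternating* risk. Finally, we propose a bounded loss of this kind whose minimizers retain the class probabilities and can be found by convex optimization.

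## 1 Introduction

When labels are unreliable, the sample collected for one class contains patterns from the others. The mutual contamination model (Scott et al., 2013) describes this by unknown mixing proportions. Since these proportions are not identifiable in general, it is useful to have a loss for which corrupted data can be treated as clean.

The main result of Charoenphakdee et al. (2019, Theorem 1 and Corollary 2) provides such losses. If $\ell(z)+\ell(-z)$ is constant, and the two samples contain positive patterns in proportions $\pi>\pi'$, then

$$R^\ell_{\text{AUC-Corr}}(g)-\ell(0)=(\pi-\pi')\big(R^\ell_{\rm AUC}(g)-\ell(0)\big).\tag{1}$$

The same identity holds for BER. For other losses their decomposition has extra terms. Extra terms need not move a minimizer, so the decomposition does not give a converse. It also leaves open what is possible with more classes, or with losses that compare more than two patterns.

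We settle these questions. An identity like (1) is, up to an increasing polynomial, the only way in which a loss can tolerate even one corruption (Theorem 3). Two generic corruptions force the loss to be alternating in the same sense, and $\pi-\pi'$ becomes a power of the determinant of the mixing matrix (Theorem 6). Identity (1) is the sufficiency part of this theorem for two classes and one pattern per class.

We then address the two drawbacks of symmetric losses discussed in that work, non-convexity and the loss of class probabilities. One alternating loss avoids both difficulties for any number of classes (Theorems 11 and 12). The paper is theoretical and reports no experiments.

## 2 Preliminaries

This section defines the losses and the corruption model.

### 2.1 Notation

There are $K\ge2$ classes with distributions $P_1,\dots,P_K$ on $\mathbb R^d$ and expectations $\mathbb E_1,\dots,\mathbb E_K$. Let $\bar P=\frac1K\sum_iP_i$. The class probabilities under equal priors are $\eta_i=\frac1K\,dP_i/d\bar P$, and $\eta=(\eta_1,\dots,\eta_K)^\top$. A prediction function $g$ is a measurable map into a Borel set $S\subseteq\mathbb R^q$. The all-ones vector is $\mathbf 1$.

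A *loss of order $m$* is any function $L:S^{K\times m}\to\mathbb R$. Row $i$ of its argument holds the predictions on $m$ independent patterns from class $i$. For a tuple $\mu=(\mu_1,\dots,\mu_K)$ of distributions on $S$, put

$$F_L(\mu)=\int L\;d\mu_1^{\otimes m}\cdots d\mu_K^{\otimes m}.$$

This is always defined on the set $\Omega$ of finitely supported tuples. The clean risk is $R^L(g)=F_L(\mu^g)$, where $\mu_i^g$ is the law of $g$ under $P_i$. For $K=2$, $m=1$ and $S=\mathbb R$, the AUC risk has $L=\ell(s_1-s_2)$ and the BER risk has $L=\frac12(\ell(s_1)+\ell(-s_2))$.

### 2.2 Symmetric and Alternating Losses

A margin loss $\ell$ is *symmetric* if $\ell(z)+\ell(-z)=2\ell(0)$ for all $z$.

**Definition 1.** A loss $\Lambda:S^{K\times k}\to\mathbb R$ is *alternating* if exchanging any two entries in the same column changes its sign.

The following losses are alternating, where $\ell$ is symmetric and $\kappa$ is a kernel.

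| Risk | $K$ | $k$ | $\Lambda$ |
|---|---|---|---|
| Centered AUC risk | 2 | 1 | $\ell(s_1-s_2)-\ell(0)$ |
| Centered BER risk | 2 | 1 | $\frac12(\ell(s_1)-\ell(s_2))$ |
| Negative squared maximum mean discrepancy | 2 | 2 | $-\sum_{i,j}(-1)^{i+j}\kappa(s_{i1},s_{j2})$ |
| Determinant margin risk, $S=\mathbb R^K$ | any | 1 | $\ell(\det[s_1,\dots,s_K])-\ell(0)$ |

### 2.3 Learning from Corrupted Labels

A *corruption matrix* is a row-stochastic $K\times K$ matrix $T$ with $\det T>0$. The $i$th corrupted sample is drawn from $\sum_jT_{ij}P_j$, so the corrupted risk is $R^L_{\rm Corr}(g)=F_L(T\mu^g)$. For $K=2$, the rows of $T$ are $(\pi,1-\pi)$ and $(\pi',1-\pi')$, and $\det T=\pi-\pi'$.

**Definition 2.** A loss *tolerates* $T$ if, for all finitely supported class distributions and every class of two prediction functions, the clean and corrupted risks have a common minimizer.

Any guarantee that holds for all distributions and all model classes implies this property. Guarantees for one particular model class are outside our scope. Tolerance is equivalent to

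$$\big(F_L(\mu)-F_L(\nu)\big)\big(F_L(T\mu)-F_L(T\nu)\big)\ge0\qquad(\mu,\nu\in\Omega).\tag{2}$$

Indeed, two predictors fail to give a common minimizer exactly when their order is strictly reversed. Any $\mu,\nu$ occur together: index finitely many patterns by pairs with laws $\mu_i\otimes\nu_i$, and use the two coordinates as predictors.

## 3 The Necessity of Alternating Losses

We first treat a prescribed set of corruptions, and then unknown corruption. All proofs are in Appendix A.

**Related work:** Menon et al. (2015) proved that the zero-one BER and AUC transform affinely under corruption, and singled out BER among classification measures with this property. For binary pointwise losses, Ghosh et al. (2015) showed that symmetry suffices under uniform label noise. Van Rooyen et al. (2015) proved a converse when the order of predictors is preserved at all uniform noise rates, and also obtained the BER form of (1). Multiclass symmetric conditions (Ghosh et al., 2017; Lemire Paquin et al., 2026) are designed for uniform noise and need further assumptions beyond it.

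The use of determinants against general noise is due to Kong (2020) and Xu et al. (2019). They showed that the determinant of the joint distribution of a predicted class and a label is only rescaled by noise. Kong (2021, 2026) and Aznag et al. (2026) study polynomial dependence measures on finite alphabets under the data processing inequality. That inequality compares a predictor with its own noisy version, whereas (2) compares two predictors. We are not aware of an earlier characterization for pairwise or higher-order losses under mutual contamination.

### 3.1 Prescribed Corruptions

**Theorem 3.** *Let $L$ be a loss of order $m$, and let $\mathcal T$ be any set of corruption matrices. Then $L$ tolerates every $T\in\mathcal T$ if and only if*

$$F_L(\mu)=u(F_\Lambda(\mu)),\qquad F_\Lambda(T\mu)=\lambda_TF_\Lambda(\mu)\qquad(\mu\in\Omega,\ T\in\mathcal T)\tag{3}$$

*for some loss $\Lambda$ of order $k$, numbers $\lambda_T\in(0,1]$, and nonconstant polynomial $u$ that is strictly increasing on $F_\Lambda(\Omega)$ and satisfies $k\deg u\le m$.*

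*In that case the clean and corrupted risks have identical minimizers in every model class, for all finitely supported class distributions. If $L$ is bounded and measurable, this holds for arbitrary class distributions.*

For $K=2$ and one matrix $T\ne I$, the condition is explicit. The corruption fixes $\pi'\mu_1+(1-\pi)\mu_2$ and multiplies $\mu_1-\mu_2$ by $\pi-\pi'$. In these coordinates, (3) says that $F_\Lambda$ is homogeneous in $\mu_1-\mu_2$.

The polynomial $u$ cannot be omitted. If $W$ is the centered sigmoid AUC risk, then $W+W^3$ is a risk of order three. It tolerates every corruption but satisfies no affine identity when $T\neq I$.

**Corollary 4.** *Let $\ell:\mathbb R\to\mathbb R$ be any function, and fix $\pi>\pi'$ with $(\pi,\pi')\ne(1,0)$.*

1. *The AUC risk tolerates this corruption if and only if $\ell$ is symmetric.*
2. *The BER risk tolerates it if and only if $\ell$ is symmetric, or $\ell$ is even and $\pi+\pi'=1$.*

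Thus every non-symmetric AUC loss reverses the order of some two predictors at every nonzero noise level.

### 3.2 Unknown Corruption

**Definition 5.** A pair $(T_1,T_2)$ of corruption matrices is *generic* if the following hold.

1. The eigenvalues $1,\theta_2,\dots,\theta_K$ of $T_1$ satisfy $\prod_{j\ge2}\theta_j^{n_j}\neq1$ for every nonzero integer vector $n$. In particular, they are distinct.
2. In a complex eigenbasis of $T_1$ that starts with $\mathbf 1$, the matrix $T_2$ has no zero entry outside its first column.

Almost every pair is generic. For $K=2$, a pair is generic exactly when

$$(1-\pi_1)\pi_2'\ne(1-\pi_2)\pi_1'.$$

Both facts are checked in Appendix A.4. The following theorem is our main result.

**Theorem 6.** *Let $L$ be a loss of order $m$, and let $(T_1,T_2)$ be generic. The following are equivalent.*

1. *$L$ tolerates $T_1$ and $T_2$.*
2. *$L$ tolerates every corruption matrix.*
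3. *$F_L=u\circ F_\Lambda$ on $\Omega$, where $\Lambda$ is alternating of order $k\ge1$, and $u$ is a nonconstant polynomial that is strictly increasing on $F_\Lambda(\Omega)$ and satisfies $k\deg u\le m$.*

*Moreover, every alternating loss of order $k$ satisfies*

$$R^\Lambda_{\rm Corr}(g)=(\det T)^k\,R^\Lambda(g).\tag{4}$$

*This holds for arbitrary class distributions, provided that the loss is integrable when all patterns are drawn from $\bar P$.*

For $m=1$, evaluating at point masses shows that $L$ itself is a constant plus an alternating function.

The number two is optimal whenever $S$ has two points. Given $T$, let $v$ be a stationary distribution of $T$, and let $f:S\to\mathbb R$ be nonconstant. The risk $\sum_iv_i\int f\,d\mu_i$ is unchanged by $T$. It does not have the form in part 3, because risks of that form are constant on tuples with two equal components.

## 4 Theoretical Properties of Alternating Losses

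Theorem 6 gives two limitations that apply to all losses. It also suggests a multiclass form of AUC with an excess risk bound.

### 4.1 Number of Patterns That Must Interact

**Corollary 7.** *Suppose that $L$ tolerates a generic pair and $F_L$ is nonconstant. If $L$ is a sum of terms that each depend on at most $r$ predictions, then $r\ge K-1$.*

For $S=\mathbb R^{K-1}$, the determinant with columns $(1,s_i)$ attains the bound, by expansion along its first row. Consequently, no pointwise loss with nonconstant risk tolerates general corruption when $K\ge3$. The same is true of sums of pairwise losses when $K\ge4$.

### 4.2 Convexity

Van Rooyen et al. (2015) showed that convex robust pointwise losses are linear. Losses of higher order do not offer a way around this.

**Corollary 8.** *Let $S=\mathbb R^q$. Suppose that $L$ tolerates a generic pair and that $R^L$ is convex in $g$ for all finitely supported class distributions. Then, for all such distributions:*

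1. *If $K\ge3$, the risk is constant.*
2. *If $K=2$, the risk depends only on $\mathbb E_1g-\mathbb E_2g$. If $L$ is also bounded below, then constant predictors minimize it.*

### 4.3 Excess Risk Bound

For $g:\mathbb R^d\to\mathbb R^K$ and independent $x_i\sim P_i$, let

$$R^\ell(g)=\mathbb E\,\ell\big(\det[g(x_1),\dots,g(x_K)]\big).$$

For $K=2$ and $g=(h,1)$, this is the AUC risk of $h$. Let $\ell_{0\text{-}1}(z)=\frac12(1-\operatorname{sign}z)$, and let a star denote the infimum over all prediction functions.

**Theorem 9.** *If $\ell$ is symmetric, non-increasing, bounded and nonconstant, then*

$$R^{\ell_{0\text{-}1}}(g)-R^{\ell_{0\text{-}1}*}\le\frac{R^\ell_{\rm Corr}(g)-R^{\ell*}_{\rm Corr}}{(\ell(0)-\inf\ell)\,\det T}.$$

*For $K=2$, restricting to $g=(h,1)$ does not change the infima.*

For bounded losses, this extends the AUC-consistency theorem of Charoenphakdee et al. (2019) to $K$ classes, with a rate. Related linear bounds for particular pairwise losses on clean binary data appear in Mao et al. (2023).

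## 5 Spherical Determinant Loss

We now propose a loss that tolerates every corruption, retains class probabilities, and can be minimized globally.

**Definition 10.** Let $S$ be the Euclidean unit ball of $\mathbb R^K$. The *spherical determinant loss* is $L(s_1,\dots,s_K)=1-\det[s_1,\dots,s_K]$.

It takes values in $[0,2]$. With $M(g)=[\mathbb E_1g,\dots,\mathbb E_Kg]$, multilinearity gives

$$R(g)=1-\det M(g),\qquad R_{\rm Corr}(g)=1-\det\big(M(g)T^\top\big).$$

Xu et al. (2019) use a determinant with outputs in the probability simplex. The properties below come from using the ball instead. Their proofs rely on the normalization of Lewis (1978) and the trace argument associated with it.

**Theorem 11.** *Let $P_1,\dots,P_K$ be linearly independent. There is a matrix $A$ with $\det A>0$, depending only on these distributions, such that $d\omega=\|A\eta\|\,d\bar P$ is a probability measure and the following hold for every $T$, with $g^*=A\eta/\|A\eta\|$.*

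1. *Up to null sets, the minimizers of $R_{\rm Corr}$ are exactly the functions $Qg^*$ with $Q\in SO(K)$.*
2. *Every minimizer $g$ satisfies, almost everywhere,*
$$\eta_i(x)=\frac{\langle\mathbb E_ig,\,g(x)\rangle}{\sum_j\langle\mathbb E_jg,\,g(x)\rangle}.$$
3. *Every $g$ with $R_{\rm Corr}(g)<1$ satisfies*
$$\min_{Q\in SO(K)}\int\|g-Qg^*\|^2d\omega\le2-2\left(\frac{1-R_{\rm Corr}(g)}{1-R^*_{\rm Corr}}\right)^{1/K}.$$

The predictor is learned from corrupted data alone. Decoding it needs only its $K$ clean class means. Some additional information is unavoidable, since the corrupted distributions could themselves be the clean ones.

For $K=2$ and $g=(\sin h,\cos h)$, the risk is the AUC risk of $h$ with the symmetric loss $1-\sin z$. Hence the negative result on class probabilities in Charoenphakdee et al. (2019, Theorem 8), which concerns the pointwise risk, does not carry over to the pairwise risk.

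Next, let $\mathcal G$ be a convex class of maps into the unit ball that is closed under $g\mapsto Qg$ for $Q\in SO(K)$. An example is $\{x\mapsto\Theta\phi(x):\|\Theta\|_{\rm op}\le1\}$ for a feature map with $\|\phi\|\le1$. Assume that $R_{\mathcal G}:=\inf_{\mathcal G}R<1$. For $g_0\in\mathcal G$ with $R_{\rm Corr}(g_0)<1$, define

$$\Gamma(g_0)=\sup_{g\in\mathcal G}\frac{d}{dt}\Big|_{t=0}\log\big(1-R_{\rm Corr}((1-t)g_0+tg)\big).$$

This gap is zero exactly when $g_0$ is a first-order stationary point in $\mathcal G$.

**Theorem 12.** *Under these assumptions:*

1. *$1-R(g_0)\ge e^{-\Gamma(g_0)}(1-R_{\mathcal G})$. In particular, every stationary point with corrupted risk below $1$ globally minimizes the clean risk over $\mathcal G$.*
2. *Let $C(g)$ be the symmetric part of $M(g)T^\top$. Every solution of the convex program $\min\{-\log\det C(g):g\in\mathcal G,\ C(g)\succ0\}$ minimizes the clean risk over $\mathcal G$.*
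3. *Suppose that $g^\circ\in\mathcal G$ attains $R_{\mathcal G}$. Let $\widehat M(g)$ be the matrix of corrupted sample means, and let $\hat g$ maximize $\det\widehat M$ over $\mathcal G$. If $\varepsilon\le1/(16K)$ and*
$$\sup_{g\in\mathcal G}\|\widehat M(g)-M(g)T^\top\|_{\rm op}\le\varepsilon\,\sigma_{\min}(T)\,\sigma_{\min}(M(g^\circ)),$$
*then $R(\hat g)-R_{\mathcal G}\le3K\varepsilon\,(1-R_{\mathcal G})$.*

The program in part 2 uses only the corrupted class means. It is compatible with Corollary 8 because it relies on the rotation invariance of $\mathcal G$. By part 3, the required sampling accuracy depends on the smallest singular value of $T$, and not on $\det T$, which can be exponentially smaller.

## 6 Conclusion

We characterized the losses that tolerate any prescribed set of corruptions. For AUC, the symmetric condition is necessary at every nonzero noise level. For any number of classes, two generic corruptions force the risk to be an increasing polynomial of an alternating risk. Within this family, the spherical determinant loss retains class probabilities and admits global optimization over convex rotation-invariant models.

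## References

- Arzhantsev, I. V. and Petravchuk, A. P. Closed polynomials and saturated subalgebras of polynomial algebras. *Ukrainian Math. J.*, 2007.
- Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. Sample complexity of peer prediction. arXiv:2608.16838, 2026.
- Charoenphakdee, N., Lee, J., and Sugiyama, M. On symmetric losses for learning from corrupted labels. *ICML*, 2019.
- Ghosh, A., Manwani, N., and Sastry, P. S. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- Ghosh, A., Kumar, H., and Sastry, P. S. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.
- Kong, Y. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.
- Kong, Y. More dominantly truthful multi-task peer prediction with a finite number of tasks. arXiv:2103.02214, 2021.
- Kong, Y. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.
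- Lemire Paquin, A., Chaib-Draa, B., and Giguère, P. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.
- Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Mao, A., Mohri, M., and Zhong, Y. $H$-consistency bounds for pairwise misranking loss surrogates. *ICML*, 2023.
- Menon, A. K., van Rooyen, B., Ong, C. S., and Williamson, R. C. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- Schinzel, A. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
- Scott, C., Blanchard, G., and Handy, G. Classification with asymmetric label noise: Consistency and maximal denoising. *COLT*, 2013.
- van Rooyen, B., Menon, A. K., and Williamson, R. C. Sparse robust classification via the kernel mean. arXiv:1506.01520, 2015.
- Weyl, H. *The Classical Groups*. Princeton University Press, 1939.
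- Xu, Y., Cao, P., Kong, Y., and Wang, Y. $\mathcal L_{\rm DMI}$: A novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*, 2019.

## A Proofs

### A.1 Risks as Polynomials

For a finite set $Z\subseteq S$, identify the tuples supported in $Z$ with the set $\Omega_Z$ of row-stochastic $K\times Z$ matrices. This set has nonempty interior in the affine space $\mathcal A_Z=\{\mu\in\mathbb R^{K\times Z}:\mu\mathbf 1=\mathbf 1\}$. Degrees on $\mathcal A_Z$ refer to the coordinates obtained by deleting one column.

**Lemma 13.** *A function $W$ on $\Omega$ equals $F_\Lambda$ for a loss of order $k$ if and only if, on each $\Omega_Z$, it is a polynomial of degree at most $k$ in each row. The loss can be chosen invariant under permutations within rows.*

*Proof.* Necessity is clear. Conversely, multiply each monomial by powers of the row sums to obtain a polynomial on $\mathbb R^{K\times Z}$ that is homogeneous of degree $k$ in every row. This extension is unique, since homogeneity determines it on positive matrices. It equals

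$$\sum_{s\in Z^{K\times k}}\Lambda(s)\prod_{i,j}\mu_i(s_{ij})$$

for a unique $\Lambda$ that is invariant within rows. By uniqueness, these functions agree for nested sets $Z$ and define a loss on $S^{K\times k}$. ∎

We use the following classical form of Lüroth's theorem (see Schinzel, 2000, Chapter 1; Arzhantsev and Petravchuk, 2007).

> Any two algebraically dependent polynomials in $\mathbb R[x_1,\dots,x_n]$ belong to $\mathbb R[w]$ for some $w\in\mathbb R[x_1,\dots,x_n]$.

For nonconstant $f$, choose $w$ of least degree with $f\in\mathbb R[w]$. Then $\mathbb R[w]$ is exactly the set of polynomials algebraically dependent on $f$. Indeed, such a polynomial is dependent on $w$, so both lie in some $\mathbb R[w']$, and minimality gives $\mathbb R[w']=\mathbb R[w]$. We call $w$ a *generator* for $f$. It is unique up to an affine change.

### A.2 Proof of Theorem 3

Condition (3) preserves all strict inequalities and ties between risks, so it is sufficient. For necessity, write $F=F_L$. If $F$ is a constant $c$, take $\Lambda=0$, $k=1$ and $u(x)=c+x$. Assume from now on that $F$ is nonconstant.

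**Step 1: one generator for all supports.** For each finite $Z$ on which $F$ is nonconstant, write $F=u_Z(w_Z)$ on $\mathcal A_Z$ with $w_Z$ a generator. Choose $Z_0$ to minimize $\deg u_Z$. Fix $s_0\in Z_0$, let $o=(\delta_{s_0},\dots,\delta_{s_0})$, normalize $w_{Z_0}(o)=0$, and put $u_0=u_{Z_0}$.

For $Z\supseteq Z_0$, the restriction of $w_Z$ to $\mathcal A_{Z_0}$ is algebraically dependent on $F$. It therefore equals $v(w_{Z_0})$ for a polynomial $v$, and $u_0=u_Z\circ v$. Minimality forces $\deg v=1$. Normalize $w_Z$ so that $v$ is the identity, which gives $u_Z=u_0$.

If $Z_0\subseteq Z\subseteq Z'$, the same argument shows that $w_{Z'}$ restricts to an affine function of $w_Z$. The two agree and are nonconstant on $\mathcal A_{Z_0}$, so they agree on $\mathcal A_Z$. We obtain one function $W_0$ on $\Omega$ with $F=u_0(W_0)$.

**Step 2: every tolerated matrix rescales the generator.** Let $T\in\mathcal T$ and $Z\supseteq Z_0$. Suppose that the gradients of $F$ and $F\circ T$ were linearly independent at an interior point of $\Omega_Z$. A small move would then increase one function and decrease the other, contradicting (2).

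All $2\times2$ minors of their Jacobian therefore vanish on an open set, and hence identically. By the Jacobian criterion, $F$ and $F\circ T$ are algebraically dependent. Since $F\circ T=u_0(w_Z\circ T)$, it follows that $w_Z\circ T\in\mathbb R[w_Z]$.

The map $\mu\mapsto T\mu$ is an affine bijection of $\mathcal A_Z$, so it preserves total degree. It also fixes $o$. Hence $w_Z\circ T=a_Tw_Z$ with $a_T\ne0$. Restriction to $\mathcal A_{Z_0}$ shows that $a_T$ does not depend on $Z$. Since $T$ maps the compact set $\Omega_{Z_0}$ into itself, $|a_T|\le1$.

**Step 3: monotonicity.** The range $J=W_0(\Omega)$ is a nondegenerate interval containing $0$. For $a=a_T$ we have $aJ\subseteq J$, and (2) becomes

$$\big(u_0(x)-u_0(y)\big)\big(u_0(ax)-u_0(ay)\big)\ge0\qquad(x,y\in J).\tag{5}$$

If $a=-1$, taking $y=-x$ shows that $u_0$ is even. So if $|a_T|=1$ for all $T\in\mathcal T$, then $F\circ T=F$ for all of them. In that case take $\Lambda=L$, $u(x)=x$ and $\lambda_T=1$.

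Otherwise, fix $a=a_T$ with $|a|<1$. Let $bx^j$ be the lowest nonzero term of $u_0(x)-u_0(0)$, and put $d_n=u_0(a^nx)-u_0(a^ny)$. For almost every $(x,y)\in J^2$, no $d_n$ vanishes. By (5), all $d_n$ then have the same sign. Since $d_{2n}/a^{2nj}\to b(x^j-y^j)$, continuity gives

$$\big(u_0(x)-u_0(y)\big)\,b\,(x^j-y^j)\ge0\qquad(x,y\in J).$$

There are two cases.

- If $j$ is odd or $0$ is an endpoint of $J$, then $u_0$ is monotone on $J$. It is strictly monotone because it is a nonconstant polynomial. Put $W=\pm W_0$.
- If $j$ is even and $0$ is interior to $J$, then $bu_0(y)\le bu_0(x)$ whenever $x,y\in J$ and $|y|<|x|$. By continuity this also holds when $|y|=|x|$. Thus $u_0$ is an even polynomial, and on $J$ it is a strictly monotone function of $x^2$. Put $W=\pm W_0^2$.

Choose the sign so that $F=u(W)$ with $u$ strictly increasing on $W(\Omega)$. For every $T\in\mathcal T$ we have $W\circ T=\lambda_TW$, where $\lambda_T$ is $a_T$ or $a_T^2$. A negative value would violate (2), so $\lambda_T\in(0,1]$. The degree of $W$ in each row is at most $m/\deg u$, and Lemma 13 supplies $\Lambda$.

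**Arbitrary distributions.** Let $L$ be bounded and measurable, and let $\mu$ be any tuple of distributions. For the empirical tuples $\mu^n$, the quantities $F(\mu^n)$ and $F(T\mu^n)$ are finite combinations of V-statistics with bounded kernels. They converge in probability to $F(\mu)$ and $F(T\mu)$. Choose a deterministic sequence in $\Omega$ with these two limits.

The interval $F_\Lambda(\Omega)$ is bounded because $F$ is bounded. Along a subsequence, $F_\Lambda$ therefore converges to a point $x$ of its closure. Then $F(\mu)=u(x)$ and $F(T\mu)=u(\lambda_Tx)$. Since $u$ remains strictly increasing on the closure, order and ties are again preserved. ∎

### A.3 Proof of Corollary 4

Symmetry is sufficient by (4), which is proved independently in A.5. If $\ell$ is even and $\pi+\pi'=1$, the BER risk is unchanged by corruption. For necessity, $m=1$ forces $\deg u=1$, so $F\circ T=\lambda F+c$ for constants $\lambda$ and $c$.

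**AUC.** Fix $z\ne0$. Let $\mu_1,\mu_2$ put masses $p_1,p_2$ at $z$ and the remaining mass at $0$. The quadratic part of $F$ is $-e\,p_1p_2$, where $e=\ell(z)+\ell(-z)-2\ell(0)$. Therefore

$$e\,\big(\pi p_1+(1-\pi)p_2\big)\big(\pi'p_1+(1-\pi')p_2\big)=\lambda e\,p_1p_2.$$

If $e\ne0$, then $\pi\pi'=(1-\pi)(1-\pi')=0$. Together with $\pi>\pi'$, this gives the excluded case $(\pi,\pi')=(1,0)$.

**BER.** Taking point masses and varying one at a time gives constants $c_1,c_2$ with

$$\pi\ell(z)+\pi'\ell(-z)=\lambda\ell(z)+c_1,\qquad(1-\pi)\ell(z)+(1-\pi')\ell(-z)=\lambda\ell(-z)+c_2.$$

If $\lambda\ne1$, their sum shows that $\ell$ is symmetric. If $\lambda=1$, then $\pi'\ell(-z)-(1-\pi)\ell(z)=c_1$. Comparing $z$ with $-z$ shows that $\ell$ is even. Then $(\pi+\pi'-1)\ell$ is constant, so either $\pi+\pi'=1$, or $\ell$ is constant and hence symmetric. ∎

### A.4 Generic Pairs

Fix a nonzero integer vector $n$ with positive and negative parts $n^+,n^-$. The product of $\theta^{n^+}-\theta^{n^-}$ over all orderings of $\theta_2,\dots,\theta_K$ is symmetric in these eigenvalues. It is therefore a polynomial in the entries of $T_1$ on the affine space $\{A:A\mathbf 1=\mathbf 1\}$. It is not identically zero, since the eigenvalues $\theta_j$ can be arbitrary real numbers there. Taking a countable union, the first condition fails only on a null set.

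Given $T_1$, each entry in the second condition is a nonzero affine function of $T_2$. Fubini's theorem now shows that almost every pair is generic.

For $K=2$, we have $T_i=I-v_i\,(1,-1)$ with $v_i=(1-\pi_i,-\pi_i')^\top$. The first condition says $v_1\ne0$, and then $(\mathbf 1,v_1)$ is an eigenbasis of $T_1$. In this basis the $(2,2)$ entry of $T_2$ is $\det T_2\neq0$. The $(1,2)$ entry is nonzero exactly when $v_1$ and $v_2$ are linearly independent. ∎

### A.5 Proof of Theorem 6

Fix all but one column of an alternating loss. Integrating the remaining column against $\rho_1\otimes\dots\otimes\rho_K$ gives an alternating multilinear form in the measures $\rho_i$. Replacing $\rho$ by $T\rho$ multiplies this form by $\det T$. Doing so for each column, by Fubini's theorem, proves (4). Thus part 3 implies part 2, which implies part 1.

Now assume part 1. Constant risks are handled by $\Lambda=0$. Otherwise, write $F_L=u(W)$ as in Theorem 3. Fix a finite $Z$ on which $W$ is nonconstant, and extend this polynomial to complex arguments.

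**Step 1: from two matrices to the whole group.** Let

$$G=\{A\in GL_K(\mathbb C):A\mathbf 1=\mathbf 1\},\qquad H=\{A\in G:W\circ A\in\mathbb CW\}.$$

The subgroup $H$ is defined by polynomial equations and contains $T_1$ and $T_2$. In the eigenbasis of Definition 5, $G$ consists of the invertible matrices with first column $e_1$. It is connected, and its Lie algebra is spanned by the matrix units $U_{il}$ with $l\ge2$.

A polynomial that vanishes at $(\theta_2^n,\dots,\theta_K^n)$ for all $n\ge0$ is zero. Indeed, distinct monomials give geometric sequences with distinct ratios, and such sequences are linearly independent. Since $H$ contains all powers of $T_1$, it contains every invertible matrix $\operatorname{diag}(1,z_2,\dots,z_K)$. Its Lie algebra $\mathfrak h$ thus contains $U_{jj}$ and $T_2U_{jj}T_2^{-1}$ for all $j\ge2$.

Conjugation by these diagonal matrices preserves $\mathfrak h$ and multiplies $U_{il}$ by $z_i/z_l$, where $z_1=1$. For $i\ne l$ and $l\ge2$, these characters are distinct and nontrivial. Hence $U_{il}\in\mathfrak h$ as soon as some element of $\mathfrak h$ has a nonzero $(i,l)$ entry.

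The $(i,l)$ entry of $T_2U_{jj}T_2^{-1}$ is $(T_2)_{ij}(T_2^{-1})_{jl}$. The first factor is nonzero for all $j\ge2$ by genericity. The second is nonzero for some $j\ge2$, because column $l$ of $T_2^{-1}$ is not a multiple of its first column $e_1$. Therefore $H=G$.

**Step 2: the scaling factor.** Write $W\circ A=\chi(A)W$. The function $\chi$ is polynomial and multiplicative. The commutator subgroup of $G\cong\mathbb C^{K-1}\rtimes GL_{K-1}(\mathbb C)$ contains the translations and $SL_{K-1}(\mathbb C)$. So $\chi(A)=\chi(\operatorname{diag}(1,\det A,1,\dots,1))$. A nonzero multiplicative polynomial in one variable is a power of that variable, which gives

$$W(A\mu)=(\det A)^kW(\mu)\qquad(A\mathbf 1=\mathbf 1)\tag{6}$$

for an integer $k\ge0$. The identity extends to singular $A$ by continuity. Enlarging $Z$ does not change $k$.

We now return to the standard basis. If $k=0$, the choices $A=\mathbf 1e_1^\top$ and $A=\mathbf 1e_2^\top$ show that $W$ depends only on $\mu_1$ and also only on $\mu_2$. It would then be constant, so $k\ge1$.

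Replacing $\mu_1$ by $t\mu_1+(1-t)\mu_2$ multiplies $W$ by $t^k$. Thus $W$ has degree at least $k$ in its first row, and $k\deg u\le m$.

**Step 3: homogenization.** For a $K\times Z$ matrix $\mu$ with row sums $r=\mu\mathbf 1\ne0$, define

$$\widehat W(\mu)=(\det B)^{-k}\,W(B\mu),$$

where $B$ is any invertible matrix with $Br=\mathbf 1$. By (6), this does not depend on $B$. It extends $W$, and for every invertible $B$ it satisfies

$$\widehat W(B\mu)=(\det B)^k\,\widehat W(\mu).\tag{7}$$

When $r_i\ne0$, the definition can use $B=I+(\mathbf 1-r)e_i^\top/r_i$, which has determinant $1/r_i$. So $\widehat W$ is a rational function whose denominator divides both a power of $r_1$ and a power of $r_2$. These are coprime, so $\widehat W$ is a polynomial.

By (7), $\widehat W$ is homogeneous of degree $k$ in each row. Since this holds for all sufficiently large $Z$, Lemma 13 gives $W=F_{\Lambda_0}$ for a loss $\Lambda_0$ of order $k$ that is invariant within rows. The polynomial $\widehat W$ is the homogeneous extension in that lemma.

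**Step 4: alternation.** We use Cayley's differential operator from classical invariant theory (see Weyl, 1939). Define

$$\Lambda_1(s)=\sum_{\tau_1,\dots,\tau_k}\Big(\prod_{j}\operatorname{sign}\tau_j\Big)\,\Lambda_0\big((s_{\tau_j(i),j})_{i,j}\big),$$

where each $\tau_j$ ranges over the permutations of $\{1,\dots,K\}$. This loss is alternating. Regard (7) as a polynomial identity in $B$, and apply

$$\det(\partial/\partial B)^k=\sum_{\tau_1,\dots,\tau_k}\Big(\prod_j\operatorname{sign}\tau_j\Big)\prod_{i,j}\frac{\partial}{\partial B_{i,\tau_j(i)}}.$$

The left side of (7) is a form of degree $k$ in each row of $B$, and each term of the operator differentiates every row $k$ times. By the invariance of $\Lambda_0$ within rows, the result for $\mu\in\Omega_Z$ is $(k!)^KF_{\Lambda_1}(\mu)$.

For the right side, write $(\det B)^k=\sum_\alpha c_\alpha B^\alpha$ with integer coefficients. The result is $\gamma W(\mu)$, where $\gamma=\sum_\alpha c_\alpha^2\,\alpha!>0$ depends only on $K$ and $k$. Hence $W=F_\Lambda$ on $\Omega$ for the alternating loss $\Lambda=(k!)^K\Lambda_1/\gamma$. ∎

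### A.6 Proof of Corollary 7

Let $T_t=tI+(1-t)\mathbf 1e_1^\top$ for $0<t\le1$, so that $\det T_t=t^{K-1}$. The assumption on $L$ makes $F_L(T_t\mu)$ a polynomial in $t$ of degree at most $r$. By Theorem 6, it equals $u(t^{k(K-1)}F_\Lambda(\mu))$. This has degree at least $K-1$ when $F_\Lambda(\mu)\ne0$. ∎

### A.7 Proof of Corollary 8

By Theorem 6, $F_L(\mu)=u(0)$ whenever two components of $\mu$ coincide. Give the classes disjoint finite supports, so that $R^L$ is a finite convex function on a finite-dimensional space. Every tuple in $\Omega$ arises in this way.

If $R^L(tv)=R^L(0)$ for all real $t$, then

$$R^L(g+v)=\lim_{t\downarrow0}R^L\big((1-t)g+t(v/t)\big)\le R^L(g).$$

Applying this to $-v$ gives equality. So $R^L$ is invariant under translation by the span of all such $v$.

If $K\ge3$, every $v$ supported on one class has this property, because two other classes have law $\delta_0$. These functions span the whole space, so the risk is constant.

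If $K=2$, let both classes be uniform on $n$ points. Take $v$ equal to the same vector at one point of each class, and zero elsewhere. The two laws coincide, and such functions span all predictors with equal class means. Hence, for rational weights,

$$F_L(\mu)=f\Big(\int s\,d\mu_1-\int s\,d\mu_2\Big),\qquad f(b)=F_L(\delta_b,\delta_0).$$

The function $f$ is convex and therefore continuous, so this identity extends to all weights.

Since $u$ is injective on $F_\Lambda(\Omega)$, the risk $F_\Lambda$ is also a function $\psi$ of the difference of means. Equation (4) with $\det T=\frac12$ gives $\psi(2b)=2^k\psi(b)$. If $\psi$ took a negative value, it would be unbounded below, and so would $u\circ\psi$. A lower bound on $L$ therefore implies $\psi\ge0$, and constant predictors attain $\psi=0$. ∎

### A.8 Proof of Theorem 9

Put $\varphi=\ell(0)-\ell$, which is odd and non-decreasing, and let $a=\sup\varphi>0$. Let $p=K\eta$ be the vector of densities, and write $D_g=\det[g(x_1),\dots,g(x_K)]$. Averaging over permutations of $x_1,\dots,x_K$ gives

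$$R^\ell(g)=\ell(0)-\frac1{K!}\int\varphi(D_g)\,D_p\;d\bar P^{\otimes K}.$$

The integrand is at most $a|D_p|$, and $g=np$ approaches this bound as $n\to\infty$. For $K=2$, so does $g=(np_1,1)$, since $D_p=2(p_1(x_1)-p_1(x_2))$. By dominated convergence,

$$R^\ell(g)-R^{\ell*}=\frac1{K!}\int\big(a|D_p|-\varphi(D_g)D_p\big)\,d\bar P^{\otimes K}.$$

This integrand is nonnegative, and it is at least $a|D_p|$ where $D_gD_p\le0$. For the zero-one loss, the corresponding integrand is at most $|D_p|$ on that set and vanishes elsewhere. The zero-one excess risk is thus at most $1/a$ times the clean excess risk of $\ell$. Equation (4) completes the proof. ∎

### A.9 Proof of Theorem 11

We first construct the normalization of Lewis (1978). By linear independence, $A\mapsto\int\|A\eta\|\,d\bar P$ is a norm on matrices. It attains its minimum on the closed set $\{\det A=1\}$.

At a minimizer, $\|A\eta\|$ is bounded above and away from zero, because $\eta$ lies in the simplex. We may therefore differentiate along $e^{tX}A$ for any traceless $X$. This shows that

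$$\int\frac{(A\eta)(A\eta)^\top}{\|A\eta\|}\,d\bar P$$

is orthogonal to all traceless matrices, so it is a positive multiple of $I$. Rescale $A$ to make it $I/K$. Taking the trace shows that $\omega$ is a probability measure, and it has the same null sets as $\bar P$.

Since $M(g)=K\int g\eta^\top d\bar P$, we have

$$N(g):=M(g)A^\top=K\int g\,g^{*\top}d\omega,\qquad N(Qg^*)=Q.$$

Also, $1-R_{\rm Corr}(g)=\det N(g)\cdot\det T/\det A$.

Suppose that $\det N(g)>0$, and take the polar decomposition $N(g)=QV$ with $Q\in SO(K)$ and $V\succ0$. The arithmetic–geometric mean inequality and $\|g\|\le1$ give

$$(\det N(g))^{1/K}\le\frac{\operatorname{tr}V}K=\int\langle g,Qg^*\rangle\,d\omega\le1-\frac12\int\|g-Qg^*\|^2d\omega.$$

So the maximum of $\det N$ is $1$, and it is attained exactly at the rotations of $g^*$. This proves parts 1 and 3.

For $g=Qg^*$ we have $M(g)=QA^{-\top}$, and hence $M(g)^\top g=\eta/\|A\eta\|$. Dividing by the sum of the coordinates proves part 2. ∎

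### A.10 Proof of Theorem 12

**Part 1.** Let $N(g)=M(g)M(g_0)^{-1}$. The derivative defining $\Gamma(g_0)$ equals $\operatorname{tr}N(g)-K$, since $T$ cancels. If $\det N(g)>0$, write $N(g)=QV$ in polar form. Then $Q^\top g\in\mathcal G$ and $N(Q^\top g)=V$, so $\operatorname{tr}V\le K+\Gamma(g_0)$. Hence

$$\frac{1-R(g)}{1-R(g_0)}=\det V\le\Big(1+\frac{\Gamma(g_0)}K\Big)^K\le e^{\Gamma(g_0)}.$$

The bound is immediate when $\det N(g)\le0$.

**Part 2.** The program is convex because $C$ is linear in $g$. Write $\widetilde M(g)=M(g)T^\top$, and let $g_1$ be a solution. Then $\widetilde M(g_1)=C(g_1)^{1/2}(I+X)C(g_1)^{1/2}$ with $X$ skew-symmetric. Since $\det(I+X)\ge1$, we get $\det\widetilde M(g_1)\ge\det C(g_1)$, which is the Ostrowski–Taussky inequality.

For any $g\in\mathcal G$ with $\det\widetilde M(g)>0$, write $\widetilde M(g)=QV$ in polar form. The predictor $Q^\top g$ is feasible and has $C(Q^\top g)=V$. Therefore

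$$\det\widetilde M(g)=\det V\le\det C(g_1)\le\det\widetilde M(g_1).$$

So $g_1$ minimizes the corrupted risk over $\mathcal G$, and hence the clean risk.

**Part 3.** Put $N(g)=\widetilde M(g)\widetilde M(g^\circ)^{-1}$ and $\widehat N(g)=\widehat M(g)\widetilde M(g^\circ)^{-1}$. By assumption, $\|\widehat N(g)-N(g)\|_{\rm op}\le\varepsilon$ on $\mathcal G$. Since $N(g^\circ)=I$,

$$\det\widehat N(\hat g)\ge\det\widehat N(g^\circ)\ge(1-\varepsilon)^K.$$

Optimality of $g^\circ$ gives $\Gamma(g^\circ)=0$, so $\operatorname{tr}(Q^\top N(\hat g))\le K$ for all $Q\in SO(K)$. Take $Q$ from the polar decomposition of $\widehat N(\hat g)$. The singular values $\sigma_i$ of $\widehat N(\hat g)$ then sum to at most $K(1+\varepsilon)$, and

$$\sum_i(\sigma_i-1-\log\sigma_i)\le K\varepsilon-K\log(1-\varepsilon)\le3K\varepsilon\le\tfrac3{16}<\log2-\tfrac12.$$

Every summand is nonnegative, so every $\sigma_i$ exceeds $\frac12$. Consequently, $N(\hat g)=\widehat N(\hat g)(I+X)$ with $\|X\|_{\rm op}\le2\varepsilon$. It follows that

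$$\frac{1-R(\hat g)}{1-R_{\mathcal G}}=\det N(\hat g)\ge(1-\varepsilon)^K(1-2\varepsilon)^K\ge1-3K\varepsilon.\qquad∎$$
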